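\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\yadv}{y^{\mathrm{adv}}}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\title{Wide Two-Layer Networks Learn from Adversarial Perturbations\\
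through the Kernel Gradient: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier that sees only mislabeled adversarial examples can still classify clean data. Kumano, Kera, and Yamasaki (NeurIPS 2024) explained this for wide two-layer networks: their main theorem says that two margin conditions and an agreement condition force the cleanly trained and the perturbation-trained network to predict the same label. In this study, we show that the theorem is false as published, and we give a short proof of a corrected version. On an explicit linearly separable dataset, all three conditions hold, yet the two networks disagree with probability tending to one. The cause is the small fraction of neurons that change sign during training. Their effect on the output vanishes with the width, but their effect on the input gradient does not. We compute this effect and obtain a theorem of the same three-condition form. It covers arbitrary data, every differentiable non-decreasing loss, both learning scenarios, and finite widths of the original order, with explicit additional error terms. The proof consists of three lemmas and textbook inequalities.
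\end{abstract}

\section{Introduction}
Adversarial examples~\cite{AE,FGSM} are inputs that have been altered slightly so that a model misclassifies them. According to the feature hypothesis~\cite{NRF}, the alterations work because they carry features of the target class. The main evidence is \emph{perturbation learning}. One trains a network $f$ on clean data, attacks it, and trains a fresh network $g$ on the attacked inputs with the attacker's labels. The network $g$ then often performs well on clean data.

Kumano, Kera, and Yamasaki~\cite{KKY} analyzed this procedure for wide two-layer networks, without assumptions on the data distribution. They state that each perturbation points along a kernel-weighted sum of the training samples (their Theorem~3.3). Their main theorem states that $f$ and $g$ agree at every input satisfying three explicit conditions (their Theorems~3.4 and~3.5, one for each of two scenarios). The proof expands both networks term by term over a dozen lemmas.

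In this study, we seek a simpler proof. \textbf{We do not prove the theorem in its published form, because that form is false.} The obstruction is the product rule. A wide network learns a combination of the functions $x\mapsto\Phi(x_k,x)(\ip{x_k}{x}+1)$, where $\Phi$ is an arc-cosine kernel. The gradient of such a function has two terms, in general of the same order, and~\cite{KKY} retains only $\Phi(x_k,x)x_k$. The other term can reverse the prediction of $g$. Our contributions are the following.
\begin{itemize}
\item We determine the direction of an adversarial perturbation at finite width, including the missing term (Theorem~\ref{th:AP}). Its main part is still a weighted sum of training samples, as the feature hypothesis suggests.
\item We deduce a corrected perturbation learning theorem (Theorem~\ref{th:PL} and Corollary~\ref{co:PL}). One short argument treats both scenarios and all losses.
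\item We give one dataset that refutes Theorems~3.3, 3.4, and~3.5 of~\cite{KKY} at every width $m=\lceil d^p\rceil$ with $p>2$, where $d$ is the input dimension (Theorem~\ref{th:counter}).
\end{itemize}

\section{Background and Related Work}

\subsection{Feature Hypothesis and Perturbation Learning}
Ilyas et al.~\cite{NRF} introduced both the hypothesis and the experiment. Kumano et al.\ first analyzed them for nearly orthogonal samples~\cite{EX}, splitting the decision function of $g$ into an effect of the perturbations and an effect of the mislabeled samples. We use the same split. Our setting and the three-condition format come from their later paper~\cite{KKY}, which is the closest work. We know of no other proof or correction of its theorems, and we use none of its lemmas.

Tsilivis and Kempe~\cite{TK} built attacks from the input gradient of the infinite-width kernel predictor. They conjectured, and observed in experiments, that these resemble attacks on the corresponding wide network. The idea of using the full kernel gradient is therefore theirs. Theorem~\ref{th:AP} proves the resemblance in the present setting. The success of single-step attacks on random and lazily trained networks was established in~\cite{Bubeck,Wang}.

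\subsection{Theoretical Framework: Lazy Training}
In lazy training, each neuron moves little and the output follows the neural tangent kernel~\cite{NTK,Chizat}. For ReLU networks, the standard argument notes that only neurons initialized in a thin band around the kink can change sign~\cite{LiLiang,Du}. Our estimate of network outputs (Lemma~\ref{le:output}) is this argument. Input gradients need the signed sum over the band, and Lemma~\ref{le:flip} evaluates it. To handle the dependence between neurons, we use Maurey's sampling method~\cite{Pisier}, in the form familiar from covering numbers of linear classes~\cite{Zhang}.

\begin{table}[t]
\centering
\caption{Comparison with~\cite{KKY}. Details are in Section~\ref{sec:comparison}.}
\medskip
\begin{tabular}{lll}
\toprule
 & \cite{KKY} & This paper\\ \midrule
Sign-changing neurons & Treated as a remainder & Evaluated to leading order\\
Perturbation direction & One product-rule term & Both terms\\
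Gradient normalization & Common to all samples & Sample by sample\\
Dependence on width & In the assumption only & Also in the margins\\
Status & Refuted in Section~\ref{sec:counter} & Proved in Appendix~\ref{sec:proof}\\ \midrule
Common & \multicolumn{2}{l}{Any data, general loss, biases, (Leaky-) ReLU, gradient flow}\\
\bottomrule
\end{tabular}
\end{table}

\section{Theoretical Results}

\textbf{Notation.}
We write $[N]:=\{1,\dots,N\}$ and $\bar x:=(x/\sqrt d,1)\in\R^{d+1}$ for $x\in\R^d$. Norms are Euclidean. A scale $R\ge1$ and a confidence level $\delta\in(0,1/2)$ are fixed. The symbol $\cO$ hides a constant depending only on $R$, and $\tO$ also hides a fixed power of $\ln(2mN/\delta)$. As in~\cite{KKY}, a condition $A>\tO(B)$ asks that $A$ exceed $B$ by a sufficiently large such factor.

\subsection{Problem Setup}
\textbf{Networks.}
Let $\phi(s):=\max(\gamma s,s)$ with $\gamma\in[0,1)$, and
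\[
f(x):=\sum_{i=1}^m\alpha_i\phi(\ip{v_i}{x}+a_i).
\]
At initialization, $v_i\sim\cN(0,I/d)$, $a_i\sim\cN(0,1)$, and $\alpha_i\sim\cN(0,1/m)$ are independent. The network $g$ is initialized as an independent copy.

\textbf{Training.}
The loss $\ell$ is differentiable and non-decreasing. Given $(x_n,y_n)\in\R^d\times\{\pm1\}$ for $n\in[N]$, the $\alpha_i$ stay fixed and the hidden layer follows the gradient flow of $\frac1N\sum_n\ell(-y_nf(x_n))$. With $h_i(x;t):=\ip{v_i(t)}{x}+a_i(t)$, this means
\begin{equation}\label{eq:flow}
\frac{d}{dt}(v_i,a_i)=\frac{\alpha_i}{N}\sum_{k=1}^Ny_k\,\ell'(-y_kf(x_k;t))\,\phi'(h_i(x_k;t))\,(x_k,1).
\end{equation}
Each occurrence of $\phi'(0)$ may take any value in $[\gamma,1]$. Our results hold for every absolutely continuous solution.

\textbf{Adversarial perturbations.}
One normalized gradient step of size $\epsilon>0$ toward a target label $\yadv_n\in\{\pm1\}$ gives
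\begin{equation}\label{eq:r}
r_n:=\epsilon\,\yadv_n\frac{q_n}{\|q_n\|},\qquad
q_n:=\nabla f(x_n;T_f)=\sum_{i=1}^m\alpha_i\phi'(h_i(x_n;T_f))\,v_i(T_f).
\end{equation}

\begin{setting}[Perturbation learning~\cite{KKY}]
Train $f$ on $\{(x_n,y_n)\}$ for time $T_f$. Choose the target labels independently of $f$ and of the initialization of $g$. Put $x_n':=x_n^\circ+r_n$, where
\[
\text{Scenario (a):}\quad x_n^\circ:=0,\qquad\qquad\text{Scenario (b):}\quad x_n^\circ:=x_n.
\]
Train $g$ on $\{(x_n',\yadv_n)\}$ for time $T_g$. A test input $z$ is fixed, and $\|x_n\|,\|z\|,\epsilon\le R\sqrt d$.
\end{setting}

The scale $\sqrt d$ is implicit in~\cite{KKY}, whose estimates treat $\|z\|^2$ and inner products of inputs as $\cO(d)$. The loss enters our results only through the non-negative weights
\[
c_n:=\frac1N\int_0^{T_f}\ell'(-y_nf(x_n;t))\,dt,\qquad
c_n':=\frac1N\int_0^{T_g}\ell'(-\yadv_ng(x_n';t))\,dt
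\]
and their sums $L_f:=\sum_nc_n$ and $L_g:=\sum_nc_n'$. For $\ell(s)=s$, we have $L_f=T_f$ and $L_g=T_g$. We assume $q_n\ne0$ and $L_f,L_g>0$ wherever we divide by them.

\subsection{Main Results}
Let $\vartheta(x',x)$ be the angle between $\bar x'$ and $\bar x$. The kernel of~\cite{KKY} has the arc-cosine form~\cite{Cho}
\begin{equation}\label{eq:Phi}
\Phi(x',x):=\E\big[\phi'(h_1(x';0))\phi'(h_1(x;0))\big]=\frac{1+\gamma^2}{2}-\frac{(1-\gamma)^2}{2\pi}\vartheta(x',x).
\end{equation}
Let $P_x$ be the orthogonal projection onto $\bar x^\perp$. For $x'\neq x$, differentiating the angle gives the gradient in the second argument,
\begin{equation}\label{eq:dPhi}
\nabla_2\Phi(x',x)=\frac{(1-\gamma)^2}{2\pi\sqrt d\,\|\bar x\|}\cdot\frac{(P_x\bar x')_{1:d}}{\|P_x\bar x'\|},
\end{equation}
where $(\cdot)_{1:d}$ keeps the first $d$ coordinates. We set $\nabla_2\Phi(x,x):=0$. The vector~\eqref{eq:dPhi} is a linear combination of $x'$ and $x$, and its norm is at most $1/(2\pi\sqrt d)$.

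\begin{assumption}[Wide network]\label{asm:width}
With $D_f:=\sqrt d+dL_f$ and $D_g:=\sqrt d+dL_g$,
\[
\rho_f:=D_f/\sqrt m\le1\qquad\text{and}\qquad\rho_g:=D_g/\sqrt m\le1.
\]
\end{assumption}

When $L_f+L_g\ge d^{-1/2}$, this follows from the assumption $m>\tO(d^2(L_f+L_g)^2)$ of~\cite{KKY}. Some hypotheses below involve random quantities. Each statement means that, outside an event of probability $\delta$, the hypotheses imply the conclusion.

\begin{theorem}[Direction of adversarial perturbation]\label{th:AP}
Under Assumption~\ref{asm:width}, with probability at least $1-\delta$, every $r_n$ is parallel to $q_n=p_n+\xi_n$, where
\begin{gather}
p_n:=\sum_{k=1}^Nc_ky_k\Big[\Phi(x_k,x_n)\,x_k+(\ip{x_k}{x_n}+1)\,\nabla_2\Phi(x_k,x_n)\Big],\label{eq:p}\\
\|\xi_n\|=\tO\big(1+E_n/\sqrt d\big),\qquad|\ip{\xi_n}{z}|=\tO(1+E_n),\notag\\
E_n:=D_f\sqrt{\rho_f}+d\sum_{k:\ \|x_k-x_n\|^2\le d\rho_f}c_k.\notag
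\end{gather}
\end{theorem}

The first term in the bracket is the one in~\cite{KKY}. The second is small for orthogonal samples or for $\gamma$ near one, but in general it is of leading order. In $E_n$, the first part is a finite-width error. The second part comes from samples that nearly coincide with $x_n$, where $\Phi$ has a kink.

Next, we turn to the predictions. With $Z:=\sum_nc_n'/\|q_n\|$, define
\begin{align*}
\hat f(z)&:=\frac1{L_f}\sum_{n=1}^Nc_ny_n\Phi(x_n,z)\ip{x_n}{z},\\
\hat g(z)&:=\frac1{ZL_f}\sum_{n=1}^N\frac{c_n'}{\|q_n\|}\Phi(x_n',z)\ip{p_n}{z},\\
\hat b(z)&:=\frac1{\epsilon ZL_f}\sum_{n=1}^Nc_n'\yadv_n\Phi(x_n',z)(\ip{x_n^\circ}{z}+1).
\end{align*}
Here $\hat g$ is the effect of the perturbations and $\hat b$ is the direct effect of the target labels.

\begin{theorem}[Perturbation learning, Scenarios (a) and (b)]\label{th:PL}
Under Assumption~\ref{asm:width}, with probability at least $1-\delta$, the conditions
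\begin{align*}
&\text{\emph{(Margin 1)}}&|\hat f(z)|&>\tO\Big(1+\frac{1+D_f\rho_f}{L_f}\Big),\\
&\text{\emph{(Margin 2)}}&|\hat g(z)+\hat b(z)|&>\tO\Big(\frac{1+\max_nE_n}{L_f}+\frac{\sqrt d+1/L_f}{\epsilon}\cdot\frac{1+D_g\rho_g}{L_g}\Big),\\
&\text{\emph{(Agreement)}}&\sgn\hat f(z)&=\sgn\big(\hat g(z)+\hat b(z)\big)
\end{align*}
imply $\sgn f(z;T_f)=\sgn g(z;T_g)$.
\end{theorem}

By the triangle inequality, one may drop $\hat b$ from the last two conditions and add $|\hat b(z)|$ to the second threshold. This is the arrangement of the general-loss theorems in~\cite[Appendix~D]{KKY}. The next statement is the counterpart of their Theorems~3.4 and~3.5.

\begin{corollary}[Identity loss and random target labels]\label{co:PL}
Let $\ell(s)=s$, and let the $\yadv_n$ be independent uniform signs. Suppose that $T_f\ge d^{-1/2}$, $m\ge\max(D_f,D_g)^6$, and $d\rho_f<\min_{k\ne n}\|x_k-x_n\|^2$. Put $\hat g_*:=\hat g+\E[\hat b\mid f]$. With probability at least $1-\delta$, the conditions
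\begin{align}
|\hat f(z)|&>\tO\Big(1+\frac1{T_f}\Big),\label{eq:c1}\\
|\hat g_*(z)|&>\tO\bigg(\frac1{T_f}+\frac{\sqrt d}{\epsilon}\bigg(\frac1{T_g}+\frac{\sqrt{\sum_n(\ip{x_n^\circ}{z}+1)^2}}{N}\bigg)+\frac dN\bigg),\label{eq:c2}\\
\sgn\hat f(z)&=\sgn\hat g_*(z)\label{eq:c3}
\end{align}
imply $\sgn f(z;T_f)=\sgn g(z;T_g)$.
\end{corollary}

\textbf{Margin conditions.}
Apart from $d/N$, the thresholds in~\eqref{eq:c1} and~\eqref{eq:c2} are exactly those of~\cite{KKY}, in both scenarios. The larger width in the corollary serves only to obtain this match. For example, take the identity loss, constant training times, $\epsilon=\Theta(\sqrt d)$, and $m=\lceil d^p\rceil$ with any $p>2$. If the samples are $\Omega(\sqrt d)$ apart and $N=d^{\Theta(1)}$, both thresholds of Theorem~\ref{th:PL} are $o(d)$, whereas the natural scale of $\hat f$ and $\hat g$ is $d$.

\textbf{Agreement condition.}
Let $s(z):=L_f^{-1}\sum_kc_ky_k\ip{x_k}{z}$. By~\eqref{eq:Phi} and~\eqref{eq:dPhi}, both $\hat f(z)$ and every $\ip{p_n}{z}/L_f$ equal $\frac{1+\gamma^2}{2}s(z)+\cO((1-\gamma)^2d)$. Hence $\hat f(z)$ and $\hat g(z)$ have the same sign once $|s(z)|$ exceeds a large constant times $(1-\gamma)^2d$.

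\subsection{Sketch of Proof}
This subsection gives intuition only. The complete proof is in Appendix~\ref{sec:proof}.

\textbf{Lazy training.}
Training moves the pre-activation of neuron $i$ by $\alpha_iS_i$ with $|S_i|=\cO(D_f)$. Only a fraction $\tO(\rho_f)$ of the neurons can change sign, so the kernel changes by $\tO(\rho_f)$. This determines the outputs of $f$, and likewise of $g$.

\textbf{Theorem~\ref{th:AP}.}
A neuron that changes sign adds $\pm(1-\gamma)\alpha_iv_i(0)$ to the gradient. The direction of the crossing is the sign of $\alpha_iS_i$, so the signs of the $\alpha_i$ produce no cancellation. The crossing probability is proportional to $|\alpha_iS_i|$. The total is therefore proportional to $\sum_i\alpha_i^2S_iv_i(0)$, averaged over neurons lying on the kink, and it does not shrink with $m$. A one-dimensional Gaussian integral identifies it with the second term of~\eqref{eq:p}.

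\textbf{Theorem~\ref{th:PL}.}
We substitute $\yadv_nr_n=\epsilon(p_n+\xi_n)/\|q_n\|$ into the formula for the output of $g$.

\subsection{Comparison with Prior Work and Limitations}\label{sec:comparison}
\textbf{Simplifications.}
A single kernel estimate, \eqref{eq:kernel}, replaces the separate expansions and bounds for $f$, $g$, and the perturbation in~\cite[Appendix~D]{KKY}. Using a secant slope removes the cross terms from the output, and the notation $x_n^\circ$ merges the scenarios. Most of the remaining work concerns the term that~\cite{KKY} omits.

\textbf{Sign-changing neurons.}
The proof in~\cite{KKY} sets aside the $\eta\sqrt m$ neurons nearest the kink and treats $\eta$ as $\tO(1)$. It takes the threshold $C_{\mathrm{thr}}$ that delimits these neurons to be $\tilde\Theta(1)$. However, the formula defining $C_{\mathrm{thr}}$ at the start of its Appendix~D gives $C_{\mathrm{thr}}=\cO(\eta/\sqrt m)$. The width then cancels from the explicit width assumption there, and in general $\eta$ must be of order at least $dL_f$. The remainder bounds, which are proportional to $\eta$, become as large as the main term.

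\textbf{Normalization and target labels.}
Two further steps need repair. First, the representation of $g$ in~\cite{KKY} moves $1/\|q_n\|$ outside a sum over $n$. We keep it as a weight in $\hat g$. Second, the terms $\yadv_n\Phi(x_n',z)$ are treated there as centered, although $x_n'$ depends on $\yadv_n$. We keep their mean in $\hat g_*$.

\textbf{Limitations.}
Our theorem differs from the published one in the function $\hat g$ and in the additional error terms. Theorem~\ref{th:counter} shows that the $\nabla_2\Phi$ term is necessary, and Remark~\ref{re:sharp} shows that the output error $D_f\rho_f$ is attained. We do not claim that the other terms are optimal. In particular, the term $d/N$ makes Corollary~\ref{co:PL} uninformative where the margin is itself $\cO(d/N)$. Like~\cite{KKY}, we treat only two-layer networks in the lazy regime.

\section{Counterexample}\label{sec:counter}
We first state the published claims. For $\ell(s)=s$, any dataset, and $m>\tO(d^2(T_f+T_g)^2)$, \cite{KKY} asserts that each of the following holds with probability at least $1-\delta$.
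\begin{itemize}
\item[(P1)] (Their Theorem~3.3.) The perturbation $r_n$ is parallel to $\frac{T_f}N\sum_ky_k\Phi(x_k,x_n)x_k$ plus a vector of norm $\tO(1)$.
\item[(P2)] (Their Theorems~3.4 and~3.5.) For uniform target labels, $\sgn f(z;T_f)=\sgn g(z;T_g)$ whenever \eqref{eq:c1}--\eqref{eq:c3} hold with $d/N$ deleted and $\hat g_*$ replaced by
\[
\hat g_{\mathrm{pub}}(z):=\frac1{N^2}\sum_{n=1}^N\Phi(x_n',z)\sum_{k=1}^Ny_k\Phi(x_n,x_k)\ip{x_k}{z}.
\]
\end{itemize}
Take $\gamma=0$, $\ell(s)=s$, $T_f=T_g=1$, and $\epsilon=\sqrt d$. For an integer $j$, let $N=25j$ and $d=24j+2$. With the standard basis $e_1,\dots,e_d$, set $z:=\sqrt d\,e_2$ and
\begin{align*}
x_n&:=\sqrt d\,\big(3e_1+e_{n+2}/\ln d\big),&y_n&:=(-1)^n&&(n\le24j),\\
x_n&:=x_+:=\sqrt d\,(-3e_1+e_2),&y_n&:=1&&(n>24j).
\end{align*}
The distinct inputs are linearly independent, so the dataset is linearly separable. Every sample that is not orthogonal to $z$ is positively correlated with $z$ and has label $+1$.

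\begin{theorem}[Failure of the published statements]\label{th:counter}
Fix $p>2$, let $m=\lceil d^p\rceil$, and let $j\to\infty$. In both scenarios, the conditions of \emph{(P2)} hold for all large $j$, but $f(z;1)>0>g(z;1)$ with probability tending to one. Moreover, with probability tending to one, any remainder in \emph{(P1)} has norm $\Omega(\sqrt d)$ for every $n\le24j$.
\end{theorem}

\begin{proof}
All parameters are polynomial in $d$, and $\rho_f=\rho_g=\Theta(d^{1-p/2})$. We apply Theorem~\ref{th:AP} and Lemma~\ref{le:output} with $R=4$ and $\delta=1/d$.

\emph{Perturbations.}
Fix $n\le24j$. For large $d$, no other sample is within distance $\sqrt{d\rho_f}$ of $x_n$. Thus $E_n=D_f\sqrt{\rho_f}+d/N$ and $\|q_n-p_n\|=o(\sqrt d)$.

Consider $k\le24j$ with $k\ne n$. By symmetry, each of the two terms in the bracket of~\eqref{eq:p} has the form $w+\lambda e_{k+2}$, where $w\in\operatorname{span}(e_1,e_{n+2})$ and $\lambda\in\R$ do not depend on $k$ and have size $\cO(\sqrt d)$. The labels of these $k$ sum to $\pm1$. Including $k=n$, the first $24j$ samples therefore contribute $\cO(\sqrt d/N+\sqrt{d/N})=\cO(1)$, both to $p_n$ and to the sum in (P1).

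It remains to evaluate the contribution of $x_+$. In the coordinates $(1,2,d+1)$, we have $\bar x_+=(-3,1,1)$ and, up to errors of norm $o(1)$,
\[
\bar x_n=(3,0,1),\qquad P_{x_n}\bar x_+=(-0.6,\,1,\,1.8),\qquad\|\bar x_n\|\,\|P_{x_n}\bar x_+\|=\sqrt{46}.
\]
Since $\ip{\bar x_+}{\bar x_n}=-8$, we get $2\pi\Phi(x_+,x_n)\to\psi:=\arctan(\sqrt{46}/8)=0.703\ldots$\,. Also $\ip{x_+}{x_n}=-9d$. By~\eqref{eq:dPhi} and~\eqref{eq:p},
\begin{equation}\label{eq:qn}
\frac{50\pi}{\sqrt d}\,q_n=\psi\,(-3e_1+e_2)-\frac9{\sqrt{46}}(-0.6e_1+e_2)+o(1)
=-(1.313\ldots)e_1-(0.623\ldots)e_2+o(1).
\end{equation}
On the same scale, the sum in (P1) is $\psi(-3e_1+e_2)+o(1)$. Its distance from the line through~\eqref{eq:qn} is bounded away from zero, which proves the claim about (P1).

\emph{Conditions.}
Every $\bar x$ makes an angle less than $\pi/2$ with the last axis, and $\bar z$ makes the angle $\pi/4$. Hence $1/8\le\Phi(x,z)\le1/2$ for all $x$. Only the copies of $x_+$ have a non-zero inner product with $z$, so
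\[
\hat f(z)=\frac d{25}\Phi(x_+,z),\qquad
\hat g_{\mathrm{pub}}(z)=\frac d{25N}\sum_n\Phi(x_n',z)\Phi(x_n,x_+).
\]
Both are positive and of order $d$. The thresholds in (P2) are $\tO(1)$ in Scenario~(a) and at most $\tO(\sqrt d)$ in Scenario~(b). All three conditions therefore hold.

\emph{Predictions.}
Lemma~\ref{le:output} gives $f(z;1)=\hat f(z)+o(d)>0$ and
\[
g(z;1)=\frac1N\sum_n\Phi(x_n',z)\,\yadv_n\ip{x_n'}{z}+o(d).
\]
For $n\le24j$, we have $\ip{x_n^\circ}{z}=0$, so~\eqref{eq:qn} gives $\yadv_n\ip{x_n'}{z}=\epsilon\ip{q_n}{z}/\|q_n\|\le-0.4d$. For $n>24j$, the bound $\|r_n\|\le\epsilon$ gives $|\ip{x_n'}{z}|\le2d$. Whatever the target labels are,
\[
\frac{g(z;1)}d\le-\frac{24}{25}\cdot\frac{0.4}{8}+\frac1{25}\cdot\frac22+o(1)=-0.008+o(1).\qedhere
\]
\end{proof}

All summands of $\hat g_{\mathrm{pub}}(z)$ are positive here, so correcting only the weights $1/\|q_n\|$ would not rescue (P2).

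\section{Conclusion}
The perturbation learning theorem of~\cite{KKY} fails as stated, because neurons that change sign shape the input gradient even in very wide networks. Once their contribution is included, a perturbation follows the gradient of the kernel predictor up to explicit errors, and a three-condition theorem follows in a few lines. The qualitative message of~\cite{KKY} survives: perturbations are essentially combinations of training samples, and a second network can learn from them.

\appendix

\section{Lemmas}
We use three textbook facts. In the first two, the $X_i$ are independent and $Y:=\sum_i(X_i-\E X_i)$.
\begin{itemize}
\item \emph{Hoeffding's inequality}~\cite[Theorem~2.8]{BLM}. If $|X_i|\le s_i$, then $\Prob[|Y|\ge t]\le2\exp(-t^2/(2\sum_is_i^2))$.
\item \emph{Bernstein's inequality}~\cite[Theorem~2.10]{BLM}. If $\sum_i\E|X_i|^l\le\frac{l!}2\nu B^{l-2}$ for all integers $l\ge2$, then $|Y|\le\sqrt{2\nu t}+Bt$ with probability at least $1-2e^{-t}$. We check the hypothesis using $\E|G|^l\le l^{l/2}\le(e^l\,l!)^{1/2}$ for $G\sim\cN(0,1)$.
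\item \emph{Nets}~\cite[Corollary~4.2.13]{Ver}. The unit sphere of $\R^d$ has a $\frac12$-net $W$ with $|W|\le5^d$. Consequently, $\|\xi\|\le2\max_{w\in W}\ip{\xi}{w}$ for all $\xi\in\R^d$.
\end{itemize}

\begin{lemma}[Maurey's sampling argument]\label{le:Maurey}
Let $L,K>0$, $M\in\mathbb N$, and $\Sigma:=\{c\in[0,\infty)^N:\sum_kc_k\le L\}$. There is a set $\cC\subset\Sigma$ with $\ln|\cC|\le\lceil2L^2K^2\ln(4M)\rceil\ln(N+1)$ and the following property. For any $c\in\Sigma$ and $u_1,\dots,u_M\in[-K,K]^N$, some $c^*\in\cC$ satisfies $|\ip{c-c^*}{u_i}|<1$ for all $i$.
\end{lemma}

\begin{proof}
Let $J:=\lceil2L^2K^2\ln(4M)\rceil$, and let $\cC$ consist of all averages of $J$ vectors from $\{0,Le_1,\dots,Le_N\}$, with repetition. Draw the $J$ vectors independently, taking $Le_k$ with probability $c_k/L$ and $0$ otherwise. Their average $c^*$ has mean $c$. By Hoeffding's inequality, each of the $M$ requirements fails with probability at most $1/(2M)$.
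\end{proof}

\section{Main Proof}\label{sec:proof}
Fix a deterministic $D\in[\sqrt d,\sqrt m]$, put $\rho:=D/\sqrt m$, and work on the event $D/2<D_f\le D$. We do not condition on this event: every concentration bound below concerns the initialization alone. The $\cO(\ln 2m)$ values $D=2^{-l}\sqrt m$ in this range cover Assumption~\ref{asm:width}. ``With high probability'' means outside polynomially many (in $m$ and $N$) events, each of probability at most $\delta_0:=\delta/(2mN)^C$. For a large constant $C$, the total failure probability is at most $\delta$. Note that $d\le m$ and $\rho\ge m^{-1/2}$.

Let $\cX:=\{x_1,\dots,x_N,z\}$ and $C_0:=4R^2+1$. We use only $\|x\|\le2R\sqrt d$ on $\cX$, so the estimates also apply to $g$, conditionally on its training set. For $x,x'\in\cX$, we have $1\le\|\bar x\|^2\le C_0$ and $|\ip{x}{x'}+1|\le C_0d$. Write
\[
\omega_i:=(\sqrt d\,v_i(0),a_i(0))\sim\cN(0,I_{d+1}),\qquad h_i(x):=h_i(x;0)=\ip{\omega_i}{\bar x},
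\]
and let $\chi(s):=\gamma+(1-\gamma)\one\{s>0\}$, which equals $\phi'(s)$ for $s\ne0$. The variance of $h_i(x)$ is at least one, so its density is at most one and is $1$-Lipschitz.

\subsection{Lazy Training}
Integrating~\eqref{eq:flow} gives
\begin{equation}\label{eq:move}
(v_i,a_i)(T_f)-(v_i,a_i)(0)=\alpha_i\sum_kc_ky_ks_{ik}\,(x_k,1),
\end{equation}
where $s_{ik}\in[\gamma,1]$ is a weighted time average of $\phi'(h_i(x_k;t))$. In the same way, $|h_i(x;t)-h_i(x)|\le C_0D|\alpha_i|$ for all $t\le T_f$ and $x\in\cX$. With high probability,
\[
3C_0D\max_i|\alpha_i|\le\tau:=3C_0\rho\sqrt{2\ln(2/\delta_0)}=\tO(\rho).
\]
Thus a neuron with $|h_i(x)|>\tau$ never changes sign at $x$.

By Bernstein's inequality, with high probability, for all $x,x'\in\cX$,
\begin{gather}
\sum_i\alpha_i^2\one\{|h_i(x)|\le\tau\}=\tO(\rho),\qquad
\sum_i\alpha_i^2\chi(h_i(x'))\chi(h_i(x))=\Phi(x',x)+\tO(\rho),\label{eq:band}\\
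|f(z;0)|+|\ip{\nabla f(x;0)}{z}|+\|\nabla f(x;0)\|=\tO(1).\label{eq:init}
\end{gather}
In~\eqref{eq:band}, the first mean is at most $2\tau$, the second is $\Phi(x',x)$, and $\nu,B=\cO(1/m)$. For~\eqref{eq:init}, we consider $f(z;0)$ and $\ip{\nabla f(x;0)}{w}$ with $w\in\{z,\sqrt d\,e_1,\dots,\sqrt d\,e_d\}$. Each is a sum of independent centered terms bounded by $|\alpha_iG_i|$, where $G_i$ is Gaussian with variance $\cO(1)$ and independent of $\alpha_i$. Hence $\nu,B=\cO(1)$.

Call numbers $\sigma_1,\dots,\sigma_m\in[\gamma,1]$ \emph{admissible at $x$} if $\sigma_i=\chi(h_i(x))$ whenever $|h_i(x)|>\tau$. For such numbers, $\sigma_is_{ik}=\chi(h_i(x))\chi(h_i(x_k))$ unless $|h_i(x)|\le\tau$ or $|h_i(x_k)|\le\tau$. So~\eqref{eq:band} yields, for all admissible numbers at once,
\begin{equation}\label{eq:kernel}
\sum_i\alpha_i^2\sigma_is_{ik}=\Phi(x_k,x)+\tO(\rho).
\end{equation}

\begin{lemma}[Network outputs]\label{le:output}
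Under Assumption~\ref{asm:width}, with high probability,
\begin{align*}
f(z;T_f)&=\sum_nc_ny_n\Phi(x_n,z)(\ip{x_n}{z}+1)+\tO(1+D_f\rho_f),\\
g(z;T_g)&=\sum_nc_n'\yadv_n\Phi(x_n',z)(\ip{x_n'}{z}+1)+\tO(1+D_g\rho_g).
\end{align*}
\end{lemma}

\begin{proof}
Let $\sigma_i$ be the secant slope of $\phi$ between $h_i(z)$ and $h_i(z;T_f)$, or $\chi(h_i(z))$ if they coincide. These slopes are admissible at $z$. By~\eqref{eq:move},
\[
f(z;T_f)-f(z;0)=\sum_kc_ky_k(\ip{x_k}{z}+1)\sum_i\alpha_i^2\sigma_is_{ik}.
\]
Now use~\eqref{eq:init}, \eqref{eq:kernel}, and $dL_f\le D$. The same argument applies to $g$, whose initialization is independent of its training set.
\end{proof}

\subsection{Sign-Changing Neurons}
Fix $n$, and abbreviate $x:=x_n$, $P:=P_x$, $h_i:=h_i(x)$, $\sigma_i:=\phi'(h_i(x;T_f))$, and $A_k:=y_k(\ip{x_k}{x}+1)$.

\begin{lemma}[Contribution of sign changes]\label{le:flip}
With high probability,
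\[
\sqrt d\,\Big\|\sum_i\alpha_i(\sigma_i-\chi(h_i))\,v_i(0)-\sum_kc_kA_k\nabla_2\Phi(x_k,x)\Big\|=\tO(1+E_n).
\]
\end{lemma}

\begin{proof}
It suffices to bound the inner product with each $w$ in the net $W$ from above. Put
\[
\zeta_i:=\ip{P\omega_i}{(w,0)},\qquad H_{ik}:=\ip{P\omega_i}{\bar x_k},\qquad I_{ik}:=\one\{|H_{ik}|\le2C_0\tau\}.
\]
The variables $\alpha_i$, $h_i$, and $P\omega_i$ are independent, and $\|\omega_i-P\omega_i\|\le|h_i|$. If $\sigma_i\ne\chi(h_i)$, then $|h_i|\le C_0D|\alpha_i|\le\tau$. By~\eqref{eq:band}, replacing $\sqrt d\ip{v_i(0)}{w}$ by $\zeta_i$ therefore costs at most $C_0D\sum_i\alpha_i^2\one\{|h_i|\le\tau\}=\tO(D\rho)$. It remains to prove
\begin{equation}\label{eq:goal}
\sum_i\alpha_i\zeta_i(\sigma_i-\chi(h_i))\le\sqrt d\sum_kc_kA_k\ip{\nabla_2\Phi(x_k,x)}{w}+\tO(1+E_n).
\end{equation}

\emph{Step 1: domination by independent variables.}
Take the deterministic set $\cC$ of Lemma~\ref{le:Maurey} with $L=D/d$, $K=2C_0d$, and $M=m+1$, so that $\ln|\cC|=\tO(D^2)$. For $c^*\in\cC$, define
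\begin{gather*}
u_{ik}:=A_k\chi(H_{ik})+\sgn(\zeta_i)|A_k|I_{ik},\qquad U_i:=\ip{c^*}{u_i}+\sgn\zeta_i,\\
X_i(c^*):=\alpha_i\zeta_i\big[\chi(h_i+\alpha_iU_i)-\chi(h_i)\big].
\end{gather*}
Then $|u_{ik}|\le K$ and $|U_i|\le3C_0D$. Moreover, $U_i$ is a function of $P\omega_i$, and the $X_i(c^*)$ are i.i.d. We claim that
\begin{equation}\label{eq:dom}
|\ip{c-c^*}{u_i}|<1\quad\Longrightarrow\quad\alpha_i\zeta_i(\sigma_i-\chi(h_i))\le X_i(c^*).
\end{equation}
Both sides vanish if $|h_i|>\tau$, so let $|h_i|\le\tau$. Then $|h_i(x_k)-H_{ik}|\le C_0\tau$. If $I_{ik}=0$, it follows that $h_i(x_k)$ has the sign of $H_{ik}$ and exceeds $\tau$ in absolute value. Hence $|s_{ik}-\chi(H_{ik})|\le I_{ik}$ for every $k$. By~\eqref{eq:move}, $h_i(x;T_f)=h_i+\alpha_iS_i$ with $S_i:=\sum_kc_kA_ks_{ik}$. Thus $S_i<U_i$ if $\zeta_i>0$, and $S_i>U_i$ if $\zeta_i<0$. The numbers $\alpha_i\sigma_i$ and $\alpha_i\chi(h_i+\alpha_iU_i)$ are subgradients of the convex function $S\mapsto\phi(h_i+\alpha_iS)$ at $S_i$ and $U_i$. Monotonicity of subgradients gives~\eqref{eq:dom}.

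\emph{Step 2: concentration.}
We have $|X_i(c^*)|\le|\alpha_i\zeta_i|\one\{|h_i|\le3C_0D|\alpha_i|\}$. Integrating over $h_i$ first,
\[
\sum_i\E|X_i(c^*)|^l\le6C_0Dm\,\E|\alpha_1|^{l+1}\,\E|\zeta_1|^l\le l!\,\cO(1)^l\rho\,m^{-(l-2)/2}.
\]
Apply Bernstein's inequality with $\nu=\cO(\rho)$, $B=\cO(m^{-1/2})$, and $t=\ln(2|W||\cC|/\delta_0)$. Since $d\le D^2$, we have $t=\tO(D^2)$. With high probability, for all $w\in W$ and $c^*\in\cC$,
\begin{equation}\label{eq:conc}
\sum_iX_i(c^*)\le m\,\E X_1(c^*)+\tO(D\sqrt\rho).
\end{equation}

\emph{Step 3: the mean.}
The density of $h_1$ is $1$-Lipschitz. Hence $\E[\chi(h_1+s)-\chi(h_1)]=\kappa s+\cO(s^2)$ for all $s\in\R$, where $\kappa:=(1-\gamma)/(\sqrt{2\pi}\|\bar x\|)$. Condition on $(\alpha_1,P\omega_1)$ and take $s=\alpha_1U_1$. As $m\E\alpha_1^2=1$ and $m\E|\alpha_1|^3=\cO(m^{-1/2})$,
\begin{equation}\label{eq:mean}
m\,\E X_1(c^*)=\ip{c^*}{\bar u}+\cO(1+D\rho),\qquad\bar u:=\kappa\,\E[\zeta_1u_1]\in[-K,K]^N.
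\end{equation}
We evaluate the two parts of $\bar u_k$. For a unit vector $e$, we have $\E[\omega_1\chi(\ip{\omega_1}{e})]=(1-\gamma)e/\sqrt{2\pi}$. Taking $e=P\bar x_k/\|P\bar x_k\|$ and comparing with~\eqref{eq:dPhi} gives
\[
\kappa\,\E[\zeta_1\chi(H_{1k})]=\sqrt d\,\ip{\nabla_2\Phi(x_k,x)}{w}.
\]
If $x_k=x$, both sides are zero.

Next, $\E[|\zeta_1|I_{1k}]\le2\Prob[I_{1k}=1]$. To see this, write $\zeta_1$ as a multiple of $H_{1k}$ plus an independent Gaussian. Both have variance at most one, and conditioning on $I_{1k}=1$ can only lower the mean of $|H_{1k}|$. The variance of $H_{1k}$ is
\[
\|P\bar x_k\|^2=\frac{\|\bar x_k\|^2\|\bar x\|^2-\ip{\bar x_k}{\bar x}^2}{\|\bar x\|^2}\ge\frac{\|x_k-x\|^2}{C_0d},
\]
by expanding the numerator and using the Cauchy--Schwarz inequality. So $\Prob[I_{1k}=1]=\cO(\tau/\sqrt{\rho_f})=\tO(\sqrt\rho)$ when $\|x_k-x\|^2>d\rho_f$. For the other $k$, we bound this probability by one. Summing over $k$,
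\begin{equation}\label{eq:ubar}
\ip{c}{\bar u}=\sqrt d\sum_kc_kA_k\ip{\nabla_2\Phi(x_k,x)}{w}+\tO(E_n).
\end{equation}

Finally, choose $c^*$ by Lemma~\ref{le:Maurey} for the realized vectors $c$ and $u_1,\dots,u_m,\bar u$. Chaining \eqref{eq:dom}, \eqref{eq:conc}, \eqref{eq:mean}, $|\ip{c-c^*}{\bar u}|<1$, and~\eqref{eq:ubar} proves~\eqref{eq:goal}.
\end{proof}

\subsection{Main Part}
\begin{proof}[Proof of Theorem~\ref{th:AP}]
Almost surely, no $h_i$ is zero. By~\eqref{eq:r} and~\eqref{eq:move},
\[
q_n=\nabla f(x_n;0)+\sum_kc_ky_kx_k\sum_i\alpha_i^2\sigma_is_{ik}+\sum_i\alpha_i(\sigma_i-\chi(h_i))\,v_i(0).
\]
The first term is bounded by~\eqref{eq:init}. The $\sigma_i$ are admissible at $x_n$, so~\eqref{eq:kernel} and Lemma~\ref{le:flip} show that the other two terms sum to $p_n$, up to a vector of norm $\tO(D\rho+1+E_n)/\sqrt d$. Since $D\rho=\cO(E_n)$ and $\|z\|\le R\sqrt d$, both bounds on $\xi_n$ follow.
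\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:PL}]
Lemma~\ref{le:output} and $0\le\Phi\le1$ give
\[
\frac{f(z;T_f)}{L_f}=\hat f(z)+\tO\Big(1+\frac{1+D_f\rho_f}{L_f}\Big).
\]
We have $\|p_n\|=\cO(\sqrt dL_f)$ and $E_n\le2D_f$. Theorem~\ref{th:AP} thus gives $\|q_n\|=\tO(1+\sqrt dL_f)$, and
\begin{equation}\label{eq:Z}
\frac1{ZL_f}\le\frac{\max_n\|q_n\|}{L_gL_f}=\tO\Big(\frac{\sqrt d+1/L_f}{L_g}\Big).
\end{equation}
Substitute $\yadv_nx_n'=\yadv_nx_n^\circ+\epsilon(p_n+\xi_n)/\|q_n\|$ into Lemma~\ref{le:output}. The weights $c_n'/(Z\|q_n\|)$ sum to one, so
\begin{equation}\label{eq:g}
\frac{g(z;T_g)}{\epsilon ZL_f}=\hat g(z)+\hat b(z)+\tO\Big(\frac{1+\max_nE_n}{L_f}+\frac{1+D_g\rho_g}{\epsilon ZL_f}\Big).
\end{equation}
By~\eqref{eq:Z} and the margin conditions, $f(z;T_f)$ has the sign of $\hat f(z)$, and $g(z;T_g)$ has the sign of $\hat g(z)+\hat b(z)$. The agreement condition completes the proof.
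\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:PL}]
The hypotheses give $D_f\rho_f\le1$, $D_g\rho_g\le1$, $E_n\le1+dT_f/N$, and $1/T_f\le\sqrt d$. Given $f$, the number $Z$ is fixed, and the $n$-th summand of $\hat b$ depends only on $\yadv_n$. By Hoeffding's inequality and~\eqref{eq:Z}, with high probability,
\[
\big|\hat b(z)-\E[\hat b(z)\mid f]\big|=\tO\bigg(\frac{\sqrt d}{\epsilon N}\sqrt{\sum\nolimits_n(\ip{x_n^\circ}{z}+1)^2}\bigg).
\]
Insert this into~\eqref{eq:g} and conclude as before.
\end{proof}

\begin{remark}[The output error is attained]\label{re:sharp}
Take $N=1$, $y_1=1$, $\gamma=0$, $\ell(s)=s$, $T_f=1$, and $z=x_1$ with $\|x_1\|^2=d$. Let $A:=d+1$ and $m\ge4d^2$. Each active neuron moves at the constant speed $\alpha_iA$ until it reaches zero, so $f(z;1)=\sum_i\alpha_i\one\{h_i>0\}\max(h_i+\alpha_iA,0)$. This has variance $\cO(1)$ and mean
\[
\frac A2-m\,\E\big[|\alpha_1|(|\alpha_1|A-h_1)\one\{0<h_1<-\alpha_1A\}\big]=\frac A2-\Theta\Big(\frac{d^2}{\sqrt m}\Big).
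\]
The main term in Lemma~\ref{le:output} is $A/2$. Its error $D_f\rho_f$ is therefore sharp up to logarithms, and it becomes $\tO(1)$ only when $m=\tilde\Omega(d^4)$.
\end{remark}

\end{document}
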